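# Best Asymptotic Normality and Minimax Rates for Entropy Estimation from Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the entropy of a density $f$ on $\mathbb R^d$ from $n$ observations corrupted by additive errors of known distribution. We assume a common, sufficiently large bound on the Fisher information numbers of order $m$ of $f$, on a moment of order $M>d$, and on a Rényi integral of order $q\ge1$ that compares the observed density with $f$. The last condition is void when $q=1$. Suppose that the characteristic function of the errors is the reciprocal of a polynomial of degree $\beta\ge1$, as for double exponential errors. We show that a best asymptotically normal estimator exists if and only if $(2\beta+d)/(2m)\le(1-1/q)(1-d/M)$. Otherwise no estimator is root-$n$ consistent at every density of the class, and we find the minimax rate up to a logarithmic factor. When $q=1$, root-$n$ consistency throughout the class is impossible for every nondegenerate error with moments of all orders. For nonsingular normal errors the minimax risk has exact order $(\log n)^{-m}$.

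**Index Terms**—Asymptotic efficiency, deconvolution, entropy estimation, Fisher information, minimax rates.

## I. INTRODUCTION

Let
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n\tag{1.1}$$
be independent and identically distributed observations in $\mathbb R^d$. The signal $X$ has an unknown probability density function (pdf) $f$. The error $Z$ is independent of $X$ and has a known distribution $\kappa$, so that $Y$ has the pdf $g=\kappa*f$. We wish to estimate the negative entropy of the signal,
$$H(f)=\int f\log f.\tag{1.2}$$

For error-free univariate data, Eggermont and LaRiccia [5] proved that the entropy of a kernel estimator equals $n^{-1}\sum\log f(X_i)+o(n^{-1/2})$, and hence is best asymptotically normal. They needed only two finite Fisher information numbers and a moment of order greater than two. Their motivation came from deconvolution [4], but applied to (1.1) their estimator gives $H(g)$. Here we determine when a theorem of the same kind holds for $H(f)$.

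Under their assumptions it fails. Any nondegenerate error with moments of all orders, however small, rules out an estimator that is root-$n$ consistent at all such densities. No finite number of additional derivatives or moments helps. The errors carry observations from places where $f$ is large into places where $f$ is small. There the signal must be read against a much stronger background, just where $t\log t$ is singular.

We measure this effect by $\int g^qf^{1-q}$. Our main result concerns errors satisfying
$$\mathbb E\,e^{-it\cdot Z}=1/P(it),\qquad P\text{ a real polynomial of degree }\beta\ge1.\tag{1.3}$$
Thus $\kappa$ is a Green's function and $f=P(\partial)g$. Examples are exponential, double exponential and multivariate Laplace errors, sums of independent errors of these kinds, and vectors with independent coordinates of these kinds. For the classes of Section II, with smoothness $m$ and a moment of order $M>d$, we construct an estimator with
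$$\hat H_n=\frac1n\sum_{i=1}^n\psi(Y_i)+o(n^{-1/2}),\qquad \psi=P(-\partial)\log f,\tag{1.4}$$
in mean square, provided
$$\frac{2\beta+d}{2m}\le\Big(1-\frac1q\Big)\Big(1-\frac dM\Big).\tag{1.5}$$
This condition is also necessary. When it fails, the minimax rate is $n^{-r}$ up to a logarithmic factor, where
$$\frac1r=2+\frac{2\beta+d}{2m}-\Big(1-\frac1q\Big)\Big(1-\frac dM\Big).\tag{1.6}$$
For instance, with univariate double exponential errors the assumptions of [5] lead to $r=4/13$, whereas $m=3$ and $q=M=12$ give (1.4).

For error-free data, efficient multivariate estimators were found by Berrett, Samworth and Yuan [1], and minimax rates over Lipschitz balls by Han, Jiao, Weissman and Wu [8]. In deconvolution, optimal rates are known for the density and for its linear and quadratic functionals; see Fan [6], Pensky [13] and Butucea [2]. Goldfeld *et al.* [7] treat the opposite problem of estimating $H(g)$ from observations of $X$, and Issartel [9] treats discrete entropy under local privacy. We know of no earlier minimax or efficiency theory for (1.2) in the model (1.1). The nearest relatives of our negative results concern nonsmooth functionals in Gaussian white noise; see Lepski, Nemirovski and Spokoiny [11] and the discussion in [8, Sec. 1.1].

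Several of our tools have a history. Unbiased estimation of an approximating functional, and lower bounds by matching moments, come from [11], [3], [10], [17], and were applied to differential entropy in [8]. Bias cancellation over several bandwidths appears in Sricharan, Wei and Hero [14]. From [5] we take the use of Green's functions, of convexity to control smoothed information numbers, and of a kernel that dominates its own derivatives.

## II. ASSUMPTIONS AND THEOREMS

Fix an integer $m\ge1$ and numbers $M>d$ and $1\le q<\infty$. Let $\mathcal F$ consist of the pdf's with integrable weak derivatives up to order $m$ such that
$$J_m(f)=\max_{1\le|\alpha|\le m}\int\Big|\frac{\partial^\alpha f}{f}\Big|^{2m/|\alpha|}f\le\Lambda,\qquad
\mathbb E|X|^M\le\Lambda,\qquad
\int g^qf^{1-q}\le\Lambda.\tag{2.1}$$
The last condition is void for $q=1$. For $q>1$ it includes the requirement that $g=0$ almost everywhere on $\{f=0\}$. Throughout, $\Lambda$ exceeds a constant depending on $d,m,M,q,\kappa$. Only the lower bounds use this.

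For $d=1$, $J_1$ is the Fisher information, and $J_2<\infty$ amounts to the smoothness assumption of [5]. Indeed, integration by parts gives
$$\int \frac{(f')^4}{(f+\epsilon)^3}=\frac32\int \frac{(f')^2f''}{(f+\epsilon)^2},$$
so that $\int (f')^4/f^3\le\frac94\int (f'')^2/f$; compare [12].

Put $L=\log n$ and
$$\mathcal R_n=\inf_{\hat H}\,\sup_{f\in\mathcal F}\big\{\mathbb E(\hat H-H(f))^2\big\}^{1/2}.$$
An estimator is root-$n$ consistent at $f$ if $\sqrt n(\hat H_n-H(f))$ is bounded in probability. Condition (1.5) says that $r\ge\frac12$, and it implies $\beta<m$ and $q>1$. The function $\psi$ in (1.4) is then defined $g$-almost everywhere by the chain rule, as $\log f$ plus a polynomial in the ratios $\partial^\alpha f/f$.

*Main Theorem 1:* Let the errors satisfy (1.3).

a) If (1.5) holds, then $\mathcal R_n\asymp n^{-1/2}$, and there is an estimator, depending only on $m$ and $\kappa$, with
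$$\sup_{f\in\mathcal F}\ n\,\mathbb E\Big(\hat H_n-\frac1n\sum_{i=1}^n\psi(Y_i)\Big)^2\to0.\tag{2.2}$$
Moreover,
$$\sqrt n\,(\hat H_n-H(f))\to_d N(0,\operatorname{Var}\psi(Y)).$$
This variance is the local asymptotic minimax bound at every $f$ for which the inequalities (2.1) are strict.

b) If (1.5) fails, then no estimator is root-$n$ consistent at every $f\in\mathcal F$, and for large $n$
$$c\,\big(nL^{3+(2\beta+d)/m}\big)^{-r}\le\mathcal R_n\le C\,(nL^3)^{-r}.\tag{2.3}$$

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\hat\kappa(t)=\mathbb Ee^{-it\cdot Z}$. The next theorem does not assume (1.3).

*Theorem 2:* a) Let $q=1$, and let $Z$ be nonconstant with moments of all orders. Then no estimator is root-$n$ consistent at every $f\in\mathcal F$.

b) Let $q=1$. Suppose that, for some real $\beta>0$, $|\hat\kappa(t)|\asymp\langle t\rangle^{-\beta}$ and $|\partial^\alpha\hat\kappa(t)|\le C_\alpha\langle t\rangle^{-\beta-|\alpha|}$ for all $\alpha$. Then (2.3) holds, with $r=2m/(4m+2\beta+d)$.

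c) If $Z$ is normal with nonsingular covariance, then $\mathcal R_n\asymp(\log n)^{-m}$ for every $q$.

From now on $n$ is large, and $\lesssim$ denotes an inequality up to a constant that is independent of $n$ and of $f\in\mathcal F$. For a pdf $K$ in the Schwartz class, put $K_h=h^{-d}K(\cdot/h)$, $f_h=K_h*f$ and $g_h=K_h*g$. Let $U$ be an independent variable with pdf $K$.

We record some standard properties of $\mathcal F$. The functionals in (2.1) are convex and lower semicontinuous, so $\mathcal F$ is convex and closed in $L^1$. By Jensen's inequality, $f_h$ satisfies (2.1) with a fixed larger constant for all $h\le1$. Sobolev's inequality for $\sqrt f$, and the Cauchy–Schwarz inequality with $M>d$, give
$$\int f^{1+c}\lesssim1,\qquad\int f^{1/2}\lesssim1\tag{2.4}$$
for some $c>0$. Hence $\log f(X)$ has bounded moments of every order, and $H$ is bounded and $L^1$-continuous on $\mathcal F$. For $q>1$, Hölder's inequality gives
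$$\int|V|\,g\lesssim\Big(\int|V|^{q/(q-1)}f\Big)^{1-1/q},\tag{2.5}$$
and likewise for the pair $g_h,f_h$.

The Main Theorem rests on four lemmas. Put $c_j=(-1)^{j-1}\binom{2m}{j}$, so that $\sum_{j=1}^{2m}c_j=1$.

*Lemma 1:* For every Schwartz pdf $K$ and $0<h\le1/(2m)$,
$$\Big|\sum_{j=1}^{2m}c_jH(f_{jh})-H(f)\Big|\lesssim h^{2m}.$$

For the next two lemmas assume (1.3). Then $\hat\kappa$ is smooth, so $Z$ has moments of all orders. Take $K(x)\propto e^{-\langle x\rangle}$, which satisfies $|\partial^\alpha K|\le C_\alpha K$. The kernel $W_h=P(\partial)K_h$ satisfies
$$\mathbb EW_h(x-Y)=f_h(x),\qquad|W_h|\lesssim h^{-\beta}K_h.\tag{2.6}$$
With a constant $C_0$ to be fixed in Section V, set
$$\varepsilon=(nL^3)^{-\min(r,1/2)},\quad h_n=\varepsilon^{1/(2m)},\quad\eta=\frac{C_0}{nh_n^{2\beta+d}L^3},\quad\zeta=\frac{L^2}{nh_n^d},\quad\omega=\sqrt{\eta\zeta}.$$
The bandwidth $h$ ranges over $h_n,2h_n,\dots,2mh_n$. Define $p\in[\frac12,1)$ by
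$$\frac1p=\frac1r-\frac{2\beta+d}{2m}=1+\frac1q+\frac dM\Big(1-\frac1q\Big).$$
Since $\zeta/\eta\to0$ and $1/p+1-1/q\ge2$, we have
$$\omega\le\eta\lesssim\varepsilon^{1/p},\qquad n^{-1}h^{-2\beta}\varepsilon^{1-1/q}\lesssim L^3h^d\varepsilon^2.\tag{2.7}$$
Finally, let
$$\ell_h=\log(f_h+\omega),\qquad\psi_h(y)=\int\ell_h(x)W_h(x-y)\,dx.$$

*Lemma 2:* Let $n_1=\lceil n/L\rceil$ and $\lambda=n-2n_1$, and let $N$ be Poisson with mean $\lambda$, independent of the observations. There is a statistic $T_h$, computed from $Y_1,\dots,Y_N$ and an independent pilot sample of size $n_1$, such that
$$\mathbb E\Big(T_h-\frac1\lambda\sum_{i\le N}\psi_h(Y_i)\Big)^2\lesssim\varepsilon^2.$$
Also, $|\mathbb E\psi_h(Y)-H(f_h)|\lesssim\varepsilon$.

*Lemma 3:* We have $\mathbb E\psi_h(Y)^2\lesssim1+n\varepsilon^2$. Under (1.5), $\psi_h\to\psi$ in $L^2(g)$ uniformly on $\mathcal F$, and $\psi-\mathbb E\psi(Y)$ is the efficient influence function of $H$ wherever the inequalities (2.1) are strict.

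*Lemma 4:* Under (1.3) the lower bound in (2.3) holds. If $r<\frac12$, no estimator is root-$n$ consistent at every $f\in\mathcal F$. With $\beta$ replaced by $0$, both statements hold for every nonconstant $Z$ with moments of all orders.

To deduce the Main Theorem, use the last $n_1$ observations as the pilot sample and put
$$\hat H_n=\frac\lambda N\sum_{j=1}^{2m}c_jT_{jh_n}\quad\text{if }|N-\lambda|\le n_1,\qquad\hat H_n=0\quad\text{otherwise.}$$
The second case is independent of the data and has probability $O(e^{-cn/L^2})$, so its contribution is negligible. In the first case, with $\bar\psi=\sum c_j\psi_{jh_n}$, Lemmas 1 and 2 give
$$\hat H_n=\frac1N\sum_{i\le N}\bar\psi(Y_i)+O(\varepsilon)\ \text{ in }L^2,\qquad\mathbb E\bar\psi(Y)=H(f)+O(\varepsilon).$$
By Lemma 3 the risk is $O(\varepsilon+n^{-1/2})$. Together with Lemma 4 this proves b).

Under (1.5), $\varepsilon=o(n^{-1/2})$ and $\bar\psi\to\psi$ in $L^2(g)$ uniformly. Hence $\mathbb E\psi(Y)=H(f)$, and replacing $\bar\psi$ by $\psi$ costs $o(1/n)$ in mean square. Replacing the average of $N$ terms by that of $n$ terms costs $(1/N-1/n)\operatorname{Var}\psi(Y)=o(1/n)$. This gives (2.2) and asymptotic normality. The local asymptotic minimax bound is the variance of the efficient influence function [16, Theorem 25.21]. It is positive at $f\propto\langle x\rangle^{-M-d-1}$, where $\psi-\log f$ is bounded, so $\mathcal R_n\gtrsim n^{-1/2}$. This proves a).

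Averaging over $N$ removes the randomization without increasing any of these mean square errors. Theorem 2a) is the case $\beta=0$, $q=1$ of Lemma 4. Parts b) and c) are proved in Section VIII.

## III. EXTRAPOLATION IN THE SMOOTHING PARAMETER

We show that $m$ derivatives of $f$ yield $2m$ derivatives of $H(f_h)$ with respect to $h$.

*Proof of Lemma 1:* By convolving with a narrow normal density and using the continuity of $H$, we may assume that $f$ is positive and that all its derivatives are bounded and integrable. Let $\varphi_\epsilon(t)=(t+\epsilon)\log(t+\epsilon)-\epsilon\log\epsilon$. Since $f_h(x)=\mathbb Ef(x-hU)$, the function $h\mapsto\int\varphi_\epsilon(f_h)$ is smooth on $[0,\infty)$. Its derivative of order $2m$ is a fixed linear combination of terms
$$\int\varphi_\epsilon^{(l)}(f_h(x))\prod_{i=1}^l\mathbb E\big[\pi_i(U)\,\partial^{\alpha_i}f(x-hU)\big]\,dx,\tag{3.1}$$
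where the $\pi_i$ are monomials, $|\alpha_i|\ge1$ and $\sum|\alpha_i|=2m$.

At most one $|\alpha_i|$ exceeds $m$. If one does, integrate by parts to remove a derivative from that factor. This produces terms of the same form. Repeat until that factor has order $m$, at which point the other factors have total order $m$. We may therefore assume that all $|\alpha_i|\le m$. Then $l\ge2$, and $|\varphi_\epsilon^{(l)}(f_h)|\lesssim f_h^{1-l}$ uniformly in $\epsilon$.

The $i$th factor of the product, divided by $f_h(x)$, equals
$$\mathbb E\big[\pi_i(U)\,(\partial^{\alpha_i}f/f)(X)\mid X+hU=x\big].$$
By Jensen's inequality and independence, its norm in $L^{2m/|\alpha_i|}(f_h)$ is bounded. The reciprocals of these exponents sum to one, so Hölder's inequality bounds (3.1) uniformly in $h$ and $\epsilon$. Hence the difference of order $2m$ with step $h$ at the origin is $O(h^{2m})$.

It remains to let $\epsilon\downarrow0$ in $\varphi_\epsilon(t)=t\log(t+\epsilon)+\epsilon\log(1+t/\epsilon)$, using monotone convergence for the first term and dominated convergence for the second. Q.E.D.

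## IV. CONSTRUCTING THE ESTIMATOR

We replace $u\log u-u$ by an entire function of order $\frac12$. Such slow growth is possible because the approximation is needed only for $u\ge0$. It accounts for the factor $L^3$, and thereby for the case of equality in (1.5).

*Lemma 5:* There is an entire function $\Phi$ with $\Phi(0)=0$ such that, for $u\ge0$ and $j\ge2$,
$$|\Phi(u)-u\log u+u|\le C\min(u^{1/2},u^{-1}),\qquad|\Phi'(u)-\log(1+u)|\le\frac C{1+u},$$
$$|\Phi^{(j)}(u)|\le\frac{C^j}{j!\,(1+u)}.$$

*Proof:* Let $\Theta_0(u)=(\sin\sqrt u/\sqrt u)^4$ and $\Theta(u)=2\Theta_0(2u)-\Theta_0(u)$. Then $\Theta$ is entire, $\Theta(0)=1$, $\int_0^\infty\Theta=0$, and $|\Theta(u)|\le C(1+u)^{-2}$ for $u\ge0$. Put
$$\Phi(u)=u\log u-u-\int_u^\infty\Big(1-\frac ut\Big)\Theta(t)\,dt.$$
The integral is $O(1/u)$ at infinity. It is $O(u\log(1/u))$ at zero, because $\int_0^\infty\Theta=0$. Moreover,
$$\Phi'(u)=\log u+\int_u^\infty\frac{\Theta(t)}t\,dt,\qquad\Phi''(u)=\frac{1-\Theta(u)}u.$$
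Thus $\Phi$ extends to an entire function, and the first two bounds hold.

For complex $z$ we have $|\Phi''(z)|\le Ce^{6|\operatorname{Im}\sqrt z|}/(1+|z|)$. On the circle $|z-u|=j^2$,
$$|\operatorname{Im}\sqrt z|^2=\tfrac12(|z|-\operatorname{Re}z)\le j^2,\qquad1+u\le(1+j^2)(1+|z|).$$
Cauchy's estimate gives
$$(1+u)|\Phi^{(j)}(u)|\le C(j-2)!\,j^{4-2j}e^{6j}(1+j^2),$$
which implies the third bound. Q.E.D.

Let $\hat g_h$ be the kernel estimator with kernel $K_h$ computed from the pilot sample. Put
$$\delta=\delta(x)=\{\eta(\hat g_h(x)+\zeta)\}^{1/2},\qquad\Phi_\delta(u)=\delta\,\Phi(u/\delta)+u\log\delta.$$
Note that $\omega\le\delta\le n^C\omega$. The statistic of Lemma 2 is
$$T_h=1+\int T(x)\,dx,\qquad T(x)=\sum_{j=1}^N\frac{\Phi_\delta^{(j)}(0)}{\lambda^j}\sum_{i_1<\dots<i_j\le N}\ \prod_{l=1}^jW_h(x-Y_{i_l}).\tag{4.1}$$

To compute its moments, condition on the pilot sample. Let $\Pi_s(x)=\prod_{i\le N}(1+sW_h(x-Y_i)/\lambda)$, so that $T(x)=\Phi_\delta(\partial_s)\Pi_s(x)|_{s=0}$. Since $N$ is Poisson,
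$$\mathbb E\,\Pi_s(x)\Pi_t(x')=\exp\{sf_h(x)+tf_h(x')+st\,v(x,x')\},\tag{4.2}$$
where $v(x,x')=\lambda^{-1}\mathbb E[W_h(x-Y)W_h(x'-Y)]$.

The Taylor coefficients of $\Pi_s$ are bounded in $L^2$ by Cauchy's estimate, and $\sum_j|\Phi_\delta^{(j)}(0)|<\infty$. We may therefore apply $\Phi_\delta(\partial_s)$ to (4.2) term by term, and it sends $s^je^{su}$, at $s=0$, to $\Phi_\delta^{(j)}(u)$. Also, (2.6) gives $\mathbb E|T(x)|\le C_ng_h(x)$, so the integral in (4.1) exists.

With $\hat f(x)=\lambda^{-1}\sum_{i\le N}W_h(x-Y_i)$, write
$$T=\Phi_\delta(f_h)+\Phi_\delta'(f_h)(\hat f-f_h)+S.\tag{4.3}$$
Then $S(x)$ arises from $\Pi_s(x)$ in the same way as $T(x)$, with the tangent at $f_h(x)$ subtracted from $\Phi_\delta$. Hence
$$\mathbb E\,S(x)S(x')=\sum_{j\ge2}\Phi^{(j)}_{\delta(x)}(f_h(x))\,\Phi^{(j)}_{\delta(x')}(f_h(x'))\,\frac{v(x,x')^j}{j!}.\tag{4.4}$$

## V. BOUNDING THE REMAINDER

The remainder is governed by the mass of the region where $f_h$ lies below the noise level. Put
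$$Q=\frac{\mathbb E\delta^2}{f_h^2}=\frac{\eta g_h+\omega^2}{f_h^2},\qquad\varrho(y)=\min(y,y^{1/4}).$$

*Lemma 6:* We have
$$\int f_h\,\varrho(Q)\lesssim\varepsilon,\qquad\int f_h\log(1+\omega/f_h)\lesssim\varepsilon,\qquad\int g_h\min(1,Q)\lesssim\varepsilon^{1-1/q}.$$

*Proof:* Let $F$ be the distribution with pdf $f_h$, and let $t,\rho,R>0$. On the set $\{f_h^2\le tg_h\}$, either $g_h/f_h>\rho$ or $f_h\le t\rho$. Use this for $|x|\le R$. For $|x|>R$, use $f_h\le\sqrt{tg_h}$, the Cauchy–Schwarz inequality and $\int|x|^Mg_h\lesssim1$. The result is
$$F(f_h^2\le tg_h)\lesssim\rho^{-q}+t\rho R^d+(tR^{d-M})^{1/2}.$$
For $\rho=t^{-p/q}$ and $R=t^{-p(1-1/q)/M}$, all three terms equal $t^p$. Similarly,
$$F(f_h\le t)\lesssim\inf_R\,(tR^d+R^{-M})\lesssim t^{p'},\qquad p'=\frac M{M+d}\in(p,1).$$

If $F(V\ge1/t)\lesssim t^a$ for all $t>0$, with $\frac14<a<1$, then
$$\int\varrho(tV)\,dF\lesssim t^a\int_0^\infty\varrho'(y)y^{-a}\,dy\lesssim t^a.$$
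Apply this to $V=g_h/f_h^2$, $f_h^{-2}$ and $f_h^{-1}$, with $a=p$, $p'/2$ and $p'$ respectively. Since $\varrho$ is subadditive and $\log(1+y)\lesssim\varrho(y)$, the first two integrals in the lemma are $O(\eta^p+\omega^{p'})=O(\varepsilon)$. The third bound is trivial for $q=1$. For $q>1$ it follows from the first and (2.5). Q.E.D.

*Proof of Lemma 2:* Since $\mathbb E\psi_h(Y)=\int f_h\ell_h$, the last assertion is contained in Lemma 6. By (4.3),
$$T_h-\frac1\lambda\sum_{i\le N}\psi_h(Y_i)=\int\{\Phi_\delta(f_h)+f_h-f_h\ell_h\}+\int\{\Phi'_\delta(f_h)-\ell_h\}(\hat f-f_h)+\int S.\tag{5.1}$$
We bound the three terms in turn.

By Lemma 5, the first integrand is bounded in absolute value by
$$Cf_h\varrho(\delta^2/f_h^2)+f_h\log(1+\omega/f_h).$$
We have $\operatorname{Var}\hat g_h\lesssim g_h\zeta$, so $\mathbb E\delta^4\lesssim(\mathbb E\delta^2)^2$. Hence $\mathbb E\varrho(\delta^2/f_h^2)^2\lesssim\varrho(Q)^2$. By Minkowski's inequality and Lemma 6, the first term is $O(\varepsilon)$ in $L^2$.

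For the second term, Lemma 5 and $\omega\le\delta\le n^C\omega$ give
$$|\Phi'_\delta(f_h)-\ell_h|\lesssim L\min(1,\delta/f_h).$$
Given the pilot sample, this term is a centered Poisson sum. By (2.6), Jensen's inequality, Lemma 6 and (2.7), its mean square is at most a constant times
$$L^2n^{-1}h^{-2\beta}\int g_h\min(1,Q)\lesssim L^5h^d\varepsilon^2=o(\varepsilon^2).$$

For the third term, note that
$$\{K_h(x-y)K_h(x'-y)\}^{1/2}\lesssim h^{-d}e^{-|x-x'|/(2h)}.\tag{5.2}$$
With $v(x)=Cn^{-1}h^{-2\beta-d}g_h(x)$, the Cauchy–Schwarz inequality then gives
$$|v(x,x')|\le e^{-|x-x'|/(2h)}\{v(x)v(x')\}^{1/2}.$$
So (4.4) implies $\mathbb E(\int S)^2\lesssim h^d\int\mathbb EV$, where
$$V=\sum_{j\ge2}\Phi_\delta^{(j)}(f_h)^2\,\frac{v^j}{j!}\lesssim v\,\min(1,\delta^2/f_h^2)\,\exp\{C(v/\delta^2)^{1/3}\}.$$
Here we used Lemma 5 and $\sum_j y^j/(j!)^3\le\exp(3y^{1/3})$.

The exponent is at most $\tau L\{g_h/(\hat g_h+\zeta)\}^{1/3}$, where $\tau=CC_0^{-1/3}$ can be made as small as we please. If $g_h\le\zeta$ or $\hat g_h\ge g_h/2$, the exponential is at most $n^{2\tau}$.

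In the remaining case $\delta^2\le\mathbb E\delta^2$, and the exponential is at most $\exp(\tau Lg_h/\zeta)$. By the Chernoff bound for summands in $[0,Ch^{-d}]$, this case has probability at most
$$\exp(-cn_1h^dg_h)\le\exp(-cLg_h/\zeta).$$
For $\tau\le c$ we conclude that $\mathbb EV\lesssim n^{2\tau}v\min(1,Q)$. Lemma 6 and (2.7) now give
$$\mathbb E\Big(\int S\Big)^2\lesssim n^{2\tau}L^3h^d\varepsilon^2.$$
Fix $C_0$ so large that $\tau\le c$ and $n^{2\tau}L^3h_n^d\to0$. Under (1.5), neither $h_n$ nor this choice involves $M$, $q$ or $\Lambda$. Q.E.D.

## VI. THE LINEAR TERM

*Proof of Lemma 3:* Integration by parts gives $\psi_h(y)=\mathbb E\,G_h(y+hU)$, where $G_h=P(-\partial)\ell_h$. The function $G_h$ is the sum of $\ell_h$ and a linear combination of products
$$\prod_i\frac{\partial^{\alpha_i}f_h}{f_h+\omega},\qquad|\alpha_i|\ge1,\quad j=\sum_i|\alpha_i|\le\beta.\tag{6.1}$$
We claim that
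$$\|\partial^\alpha f_h/f_h\|_{L^{2m/a}(f_h)}\lesssim h^{a-|\alpha|},\qquad0\le a\le\min(|\alpha|,m).\tag{6.2}$$
For $a=0$, this follows from $|\partial^\alpha K|\lesssim K$. For the largest $a$, put $a$ derivatives on $f$ and the others on $K_h$, and use Jensen's inequality. Interpolation gives the intermediate values.

Let $\gamma=m(1-1/q)$. If $q=1$, then $|\ell_h|\lesssim L$ and (6.2) give $|G_h|\lesssim h^{-\beta}$. If $q>1$, apply (6.2) with $a_i=|\alpha_i|\min(1,\gamma/j)$. The product (6.1) then has norm $O(h^{-\max(j-\gamma,0)})$ in $L^{2m/\min(j,\gamma)}(f_h)$. All moments of $\ell_h$ under $f_h$ are bounded by (2.4), and (2.5) says that
$$\|V\|_{L^s(g_h)}\lesssim\|V\|_{L^{sm/\gamma}(f_h)}.\tag{6.3}$$
Since $Y+hU$ has pdf $g_h$, in both cases we obtain
$$\mathbb E\psi_h(Y)^2\le\int G_h^2\,g_h\lesssim1+h^{2\gamma-2\beta}\lesssim1+n\varepsilon^2,$$
the last step by (2.7).

Now assume (1.5), so that $\beta<\gamma<m$. Taking $s=2\gamma/\beta>2$ in (6.3) shows that $G_h(Y+hU)$ has a bounded moment of order $s$. The same argument applies to $\psi(Y)$. It therefore suffices to prove that their difference tends to zero in probability, uniformly on $\mathcal F$. By (2.5) we may replace $Y$ by $X$.

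For $0\le|\alpha|\le\beta\le m-1$,
$$\mathbb E\,\frac{|\partial^\alpha f_h(X+hU)-\partial^\alpha f(X)|}{f(X)}\lesssim h\,\|\nabla\partial^\alpha f\|_1\lesssim h.$$
Also $\omega/f(X)\to0$ in probability by (2.4), and the ratios $(\partial^\alpha f/f)(X)$ are bounded in probability, all uniformly. Thus $(f_h(X+hU)+\omega)/f(X)\to1$, and each factor in (6.1), evaluated at $X+hU$, approaches the corresponding ratio at $X$. This proves the convergence.

Finally, (1.5) implies $2m>d$. Since $f^{1/(2m)}$ belongs to the Sobolev space $W^{1,2m}$, $f$ is bounded and continuous, and so is $g$. The open set $O=\{f>0,\ g>0\}$ has full measure under $g$. For $b\in C_c^\infty(O)$ with $\int b=0$, put
$$f^t=f+tP(\partial)b,\qquad\text{so that}\qquad\kappa*f^t=g+tb.$$
If the inequalities (2.1) are strict, then $f^t\in\mathcal F$ for small $|t|$. This path has score $b/g$, and
$$\frac d{dt}H(f^t)\Big|_{t=0}=\int(\log f)\,P(\partial)b=\int\psi\,b.$$
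Such scores are dense in the mean-zero subspace of $L^2(g)$. Hence $\psi-\mathbb E\psi(Y)$ is the efficient influence function. Q.E.D.

## VII. LOWER BOUNDS

We construct densities with valleys that the errors fill in, and hide fine structure on the valley floors. Write $\varphi(u)=u\log u$.

*Lemma 7:* For every integer $k\ge1$ there are probability measures $\nu_+,\nu_-$ on $[0,1]$ with equal moments up to order $k$ such that
$$\Delta(\tau)=\int\varphi(\theta+\tau)\,d(\nu_+-\nu_-)(\theta)\ge0\qquad\text{for all }\tau>0.$$
For every $C$ there is a $c>0$, independent of $k$, with $\Delta(\tau)\ge ck^{-2}$ whenever $\tau\le Ck^{-2}$.

*Proof:* Define the polynomial $\Gamma$ of degree $k-1$ by the Fejér kernel,
$$\Gamma(\sin^2(\vartheta/2))=\Big(\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big)^2.$$
Its mean over $\vartheta$ is $1/k$. For $0\le i<4k$ let $\vartheta_i=i\pi/(2k)$ and $\theta_i=\sin^2(\vartheta_i/2)$. Let $\nu_+$ put mass $\Gamma(\theta_i)/2$ at $\theta_i$ for even $i$, and let $\nu_-$ do so for odd $i$. Both have total mass one.

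The sum $\sum_i(-1)^i\cos j\vartheta_i$ equals $4k$ if $j$ is an odd multiple of $2k$, and vanishes otherwise. Hence the moments agree up to order $k$.

For $t=\sinh^2(y/2)$ with $y>0$,
$$\frac1{\sin^2(\vartheta/2)+t}=\frac2{\sinh y}\Big(1+2\sum_{j\ge1}e^{-jy}\cos j\vartheta\Big).$$
Since $(\Gamma(\theta)-\Gamma(-t))/(\theta+t)$ is a polynomial of degree less than $2k$, it follows that
$$I(t)=\int\frac{d(\nu_+-\nu_-)}{\theta+t}=\frac{4k\,\Gamma(-t)}{\sinh y\,\sinh2ky},\qquad\Gamma(-t)=\Big(\frac{\sinh(ky/2)}{k\sinh(y/2)}\Big)^2\ge1.$$
Thus $I>0$, and $I(t)\gtrsim k^2$ for $t\lesssim k^{-2}$. The identity
$$\varphi(u)=\int_0^\infty\Big(\frac u{1+t}-1+\frac t{u+t}\Big)dt$$
gives $\Delta(\tau)=\int_0^\infty t\,I(t+\tau)\,dt$. This is nonnegative, and restricting to $t\le k^{-2}$ gives the last assertion. Q.E.D.

*Proof of Lemma 4:* In this proof $\varepsilon$ and $h$ take new values. With $C_1,R_0$ large and $c_0$ small, set
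$$k=\lceil C_1L\rceil,\quad\varepsilon=c_0\big(nk^{3+(2\beta+d)/m}\big)^{-r},\quad h=(k^2\varepsilon)^{1/(2m)},\quad R=R_0\,\varepsilon^{-(1-1/q)/M},$$
$$a=\varepsilon R^{-d},\qquad A=k^2a,\qquad B=\varepsilon^{1-1/q}R^{-d}.$$
Then $A\le B$ for large $n$. Let $w(x)=\langle x\rangle^{-D}$ and $w_R(x)=w(x/R)$, where $D>M+d$ is even. If $q>1$, take $D$ so large that $R^{-D}=o(a)$.

*The valleys.* Choose distinct points $z_1,z_2$ in the support of $\kappa$. Let $\xi_0:\mathbb R\to[0,1]$ be smooth and $1$-periodic, with zero set $[-\frac18,\frac18]+\mathbb Z$, and put
$$\xi(x)=\xi_0\Big(\frac{x\cdot(z_1-z_2)}{2|z_1-z_2|^2}\Big).$$
The values $\xi(x-z_1)$ and $\xi(x-z_2)$ never vanish together. By continuity and periodicity, $\mathbb E[\langle Z\rangle^{-D}\xi(x-Z)^{2m}]$ is therefore bounded away from zero. Since $\langle z\rangle^{-D}\lesssim w_R(x-z)/w_R(x)\lesssim\langle z\rangle^D$, we obtain
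$$\kappa*(w_R\,\xi^{2m})\gtrsim w_R,\qquad\kappa*w_R\lesssim w_R,\qquad\kappa*w\lesssim w.\tag{7.1}$$
Let $\mathcal I$ index the cells $h(i+[0,1]^d)$, $i\in\mathbb Z^d$, that lie in $\{\xi=0,\ R/2\le|x|\le R\}$. For large $R_0$, $|\mathcal I|\asymp(R/h)^d$.

*The perturbations.* We need a smooth function $s$, possibly depending on $h$, that is supported in the open unit cube and has integral zero. It must be bounded, together with each of its derivatives, uniformly in $h$, and satisfy $s\ge1$ on a fixed ball $S'$. Finally, with $s_i(x)=s(x/h-i)$, we require
$$\int(\kappa*s_i)^2/w_R\lesssim h^{2\beta+d},\qquad i\in\mathcal I.\tag{7.2}$$

Take a nonzero $b\in C_c^\infty((0,1)^d)$ with $\int b=0$. Under (1.3), let $s=h^\beta P(\partial/h)b$. Then $\kappa*s_i=h^\beta b(\cdot/h-i)$, which gives (7.2). As $h\to0$, $s$ converges uniformly to the principal part of $P(\partial)$ applied to $b$. This limit is nonzero, as its Fourier transform shows. Multiplying $b$ by a constant therefore provides $S'$.

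For general $Z$ and $\beta=0$, let $s$ be a multiple of $b$. Then (7.2) follows from
$$(\kappa*s_i)^2\le(\kappa*s_i^2)\,(\kappa*1_{\{|x|\le R\}})\lesssim(\kappa*s_i^2)\,w_R.$$

*The densities.* Let $S$ be a smaller ball concentric with $S'$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and $\mathbb Z^d$-periodic, equal to zero on $S$ and to one off $S'+\mathbb Z^d$. Choose $C_2$ with $C_2w_R\ge2\|s\|_\infty$ on $\{|x|\le R\}$. For $\theta\in[0,1]^{\mathcal I}$ put
$$F_\theta=1_{\{q>1\}}w+Bw_R\,\xi^{2m}+aw_R+A\Big\{C_2w_R\,\chi(\cdot/h)^{2m}+\sum_{i\in\mathcal I}\theta_is_i\Big\}.\tag{7.3}$$
All four terms are nonnegative. The integral of $F_\theta$ is of order one and does not depend on $\theta$. Let $f_\theta=F_\theta/\int F_\theta$.

We verify (2.1). The moment of order $M$ is $O(1+BR^{d+M})=O(1)$. For $q>1$, (7.1) gives
$$\int(\kappa*f_\theta)^qf_\theta^{1-q}\lesssim1+B^qa^{1-q}R^d=2.$$

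The integrands in $J_m$ are convex and homogeneous of degree one, hence subadditive, so the terms of (7.3) may be treated separately. Since $|\partial^\alpha(w_R\xi^{2m})|\lesssim w_R\xi^{2m-|\alpha|}$, the first three contribute $O(1+BR^d)=O(1)$.

The last term has integrand $O(Ah^{-2m}w_R)$. On the copies of $S'$, this follows by treating its nonnegative summands separately in the same way, using $s\ge1$. Elsewhere the expression in braces is at least $C_2w_R/2$, and its derivatives of order $j$ are $O(h^{-j}w_R)$. Since $Ah^{-2m}R^d=1$, we conclude that $f_\theta\in\mathcal F$ for large $\Lambda$.

*Separation of the entropies.* On cell $i$, rescaled to the unit cube, $F_\theta/A=b_i+\theta_is$. The background $b_i$ is positive and bounded. It is $O(k^{-2})$ on $S$ and at least $2|s|$ off $S'$. Because $\int s=0$,
$$H(f_\theta)=\text{const}+\frac{Ah^d}{\int F_\theta}\sum_{i\in\mathcal I}\Xi_i(\theta_i),\qquad\Xi_i(t)=\int_{[0,1]^d}\varphi(b_i+ts).$$

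Integrate $\varphi(b_i+ts)$ in $t$ against $\nu_+-\nu_-$. On $S'$ the result is $s\Delta(b_i/s)$, which is nonnegative, and is at least $ck^{-2}$ on $S$. Off $S'$ it is $O(2^{-k})$, by Taylor expansion and the equality of moments. Hence $\int\Xi_i\,d(\nu_+-\nu_-)\gtrsim k^{-2}$.

Under the two product priors $\nu_\pm^{\otimes\mathcal I}$, the means of $H(f_\theta)$ therefore differ by at least a constant times $|\mathcal I|Ah^dk^{-2}\asymp\varepsilon$. The $\Xi_i$ are bounded, so both standard deviations are $O(k^2\varepsilon|\mathcal I|^{-1/2})=o(\varepsilon)$.

*Closeness of the experiments.* Change the prior one coordinate at a time. Fix all coordinates except $\theta_i$, and let $g^0$ be the density of $Y$ when $\theta_i=0$. For general $\theta_i$ the density is $g^0(1+\theta_iu)$, where $\int ug^0=0$. By (7.1), $g^0\gtrsim Bw_R$. So (7.2) gives
$$\sigma^2=\int u^2g^0\lesssim A^2h^{2\beta+d}/B\lesssim k^{4+(2\beta+d)/m}\varepsilon^{1/r}.$$
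For small $c_0$ it follows that $n\sigma^2\le k/6$.

Expand the likelihood ratio $\prod_l(1+\theta_iu(Y_l))$ in powers of $\theta_i$. Its coefficients are orthogonal under $g^0$. Its integral against $\nu_+-\nu_-$ thus has mean square at most
$$\sum_{j>k}\binom nj\sigma^{2j}\le\sum_{j>k}(e/6)^j\le2^{-k}.$$
By the triangle inequality, the two mixture distributions of the sample are within $|\mathcal I|2^{-k/2}$ in total variation. This tends to zero for large $C_1$, since $|\mathcal I|$ is bounded by a fixed power of $n$.

An accurate estimator of $H$ would yield a test between the two priors. Consequently, for some $c>0$, all large $n$ and every estimator,
$$\sup_\theta\operatorname{Prob}_\theta\big[\,|\hat H_n-H(f_\theta)|>c\varepsilon\,\big]\ge\tfrac13.\tag{7.4}$$
This proves the lower bound in (2.3).

*Failure at a fixed density.* Let $r<\frac12$. If $q=1$, increase it slightly. This shrinks $\mathcal F$ and preserves $r<\frac12$, so we may assume $q>1$.

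Let $\mathcal F_0$ be the convex set of those $f\in\mathcal F$ for which $f/w$ is bounded. It contains every $f_\theta$. For fixed $f^*\in\mathcal F_0$ and $t\in(0,1]$, (7.4) also holds for the densities $(1-t)f^*+tf_\theta$, with a smaller $c$. Indeed, $f^*=o(a)$ on the cells, so the $b_i$ keep their properties, and $\sigma^2$ does not increase.

Suppose that $\hat H_n$ is root-$n$ consistent at every $f\in\mathcal F$. Then the $L^1$-closure of $\mathcal F_0$ is covered by the sets
$$\mathcal A_j=\big\{f\in\mathcal F:\ \operatorname{Prob}_f[\sqrt n\,|\hat H_n-H(f)|>j]\le\tfrac14\ \text{ for all }n\big\},\qquad j=1,2,\dots$$
These are closed because $H$ is continuous. By Baire's theorem, one of them contains a relative neighborhood of some $f^*\in\mathcal F_0$. For small $t$ it then contains all the densities $(1-t)f^*+tf_\theta$. Since $\sqrt n\,\varepsilon\to\infty$, this contradicts (7.4). Q.E.D.

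## VIII. OTHER ERROR DISTRIBUTIONS

In this section $W_h$ is the inverse Fourier transform of $\hat K(ht)/\hat\kappa(t)$, so that $\mathbb EW_h(x-Y)=f_h(x)$ as before.

*Proof of Theorem 2b):* Keep $K\propto e^{-\langle x\rangle}$. The derivatives of order $j$ of $\hat K(ht)/\hat\kappa(t)$ are $O(\langle t\rangle^{\beta-j})$, uniformly in $h\le1$. The inverse Fourier transform of such a function is $O(|x|^{-d-\beta-l})$ for every $l\ge0$ [15, Ch. VI, Sec. 4]. Also $\|W_h\|_\infty\lesssim h^{-\beta-d}$. Therefore
$$|W_h|\lesssim h^{-\beta}K_h^\circ,\qquad K_h^\circ(x)=h^\beta(h+|x|)^{-\beta-d}\langle x\rangle^{-M}.$$
Here $K_h^\circ\le h^{-d}$ and $\int\langle x\rangle^MK_h^\circ\lesssim1$.

Define $g_h$ and $\hat g_h$ with $K_h^\circ$ in place of $K_h$, and leave $f_h$ unchanged. For $q=1$, Lemma 6 uses nothing about $g_h$ except $\int\langle x\rangle^Mg_h\lesssim1$. In (5.2) the exponential becomes $(1+|x-x'|/h)^{-(\beta+d)/2}$. Only its powers $j\ge2$ occur in (4.4), and its square has integral $O(h^d)$. The rest of the proof of Lemma 2 is unchanged.

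In place of Lemma 3, use $|\psi_h|\lesssim Lh^{-\beta}$, which gives $\mathbb E\psi_h(Y)^2\lesssim n\varepsilon^2$ by (2.7). The upper bound follows as in Section II.

For the lower bound only the function $s$ has to be supplied, and $R$ is now constant. Let $s$ be a suitable multiple of the $j$th power of the Laplacian applied to $b$, with $2j\ge D+\beta$. By Plancherel's theorem, the left side of (7.2) is at most a constant times
$$h^{2d}\sum_{|\alpha|\le D}\int|t|^{-2\beta}\,|(\partial^\alpha\hat s)(ht)|^2\,dt\lesssim h^{2\beta+d}.$$
The proof of Lemma 4 now applies. Q.E.D.

*Proof of Theorem 2c):* Take a Schwartz pdf $K$ whose Fourier transform is supported in the unit ball. Let $h$ range over $jCL^{-1/2}$, $1\le j\le2m$. For large $C$ we have $\|W_h\|_\infty\le n^{1/4}$.

Let $\tilde f(x)$ be $n^{-1}\sum_iW_h(x-Y_i)$ truncated to $[0,\|K_h\|_\infty]$. Then $\mathbb E|\tilde f(x)-f_h(x)|\le n^{-1/4}$. On that interval, $|\varphi(u)-\varphi(u')|\le L^{O(1)}|u-u'|^{1/2}$. So the integral of $\varphi(\tilde f)$ over the centered ball of volume $n^{1/16}$ differs from that of $\varphi(f_h)$ by at most $L^{O(1)}n^{-1/16}$ in $L^2$. Outside this ball, $\int|\varphi(f_h)|\lesssim n^{-c}$ by the Cauchy–Schwarz inequality, (2.4) and the moment bound. Lemma 1 now gives $\mathcal R_n\lesssim L^{-m}$.

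For the converse, let $h=c_0L^{-1/2}$, $f^0\propto w$, and
$$f^1(x)=f^0(x)+h^mK(x)\cos(x_1/h).$$
The perturbation has integral zero, $f^1/f^0\to1$ uniformly, and the ratios $\partial^\alpha f^1/f^1$ are bounded for $|\alpha|\le m$. Since $\kappa*w\asymp w$, both densities lie in $\mathcal F$. Moreover,
$$H(f^1)-H(f^0)=\int f^1\log(f^1/f^0)+\int(f^1-f^0)\log f^0\asymp h^{2m},$$
because the second integral decays faster than every power of $h$.

By Plancherel's theorem, the $\chi^2$ distance between the two densities of $Y$ is at most a constant times
$$\int\langle x\rangle^D\{\kappa*(f^1-f^0)\}^2\lesssim e^{-c/h^2}.$$
This is $o(1/n)$ for small $c_0$. The total variation distance between the two sample distributions therefore tends to zero, and $\mathcal R_n\gtrsim L^{-m}$. Q.E.D.

## IX. CONCLUDING REMARKS

Under (1.3), the boundary (1.5) is exact, and a single estimator, which uses only $m$ and $\kappa$, works on the whole region that it defines. For example, a univariate Student density with more than one degree of freedom belongs to $\mathcal F$ for all $m$ and $q$, some $M>1$, and a suitable $\Lambda$. Taking $m$ large gives a best asymptotically normal estimator of its entropy for any error satisfying (1.3).

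Outside this region the exponent $r$ is exact, but the two sides of (2.3) differ by the factor $(\log n)^{r(2\beta+d)/m}$. We have not determined the correct power of the logarithm. The bandwidth there depends on $M$ and $q$ as well as on $m$, and its selection from the data is not addressed. We also leave open the case $M\le d$, the analog of (1.5) for the errors of Theorem 2b), and an almost sure version of (1.4) like that in [5].
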